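# Approximation Schemes for Metric Labeling and Optical Flow on Pixel Grids with Comparable Edge Weights

Claude

*Autonomous unpublished manuscript*

Labeling problems on a rectangular four-neighbor pixel grid are considered, with arbitrary nonnegative data penalties and edge weights of bounded ratio. A polynomial-time approximation scheme is constructed for every metric on an arbitrarily large label set. For optical flow with absolute-difference smoothness, a randomized scheme reaches any fixed accuracy in time almost linear in the size of the data table. For quadratic smoothness and $l\times l$ shifts, approximation within $l^{1-\delta}$ is proved NP-hard for every $\delta>0$.

## Introduction

Many image recognition tasks are (max, +) labeling problems. When the labels are ordered and the quality is supermodular, as in stereo matching with convex smoothness penalties, the optimum is found in polynomial time [1, 2]. Optical flow lies outside this class, because its labels are two-dimensional shifts. A related matching problem was proved NP-complete in [3].

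Kovtun [4] proposed to determine a part of the optimal labeling by auxiliary supermodular problems. His last application is optical flow on a rectangular field, with either squared or absolute differences of neighboring shifts. Stronger conditions of partial optimality were obtained in [5, 6]. The answers of these methods are always correct, but they may be empty. This leaves the question of how closely the global optimum can be approached on every input.

Another line of work bounds the ratio of the penalty found to the optimal penalty. For a metric on the label set $L$, expansion moves give twice the ratio of the largest distance to the smallest [7]. Linear programming with tree embeddings gives $O(\log|L|)$ [8, 9]. To our knowledge, this has remained the best polynomial-time guarantee for arbitrary metrics even on a grid with equal weights. On general graphs no constant ratio is possible unless P = NP [10], and planarity does not help when the pairwise terms are arbitrary [11]. The scheme of [12] for planar graphs approximates a sum of nonnegative qualities. In terms of penalties, its error grows with the number of edges times the largest pairwise penalty, and may far exceed the optimum.

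This paper proves three results for the rectangular four-neighbor grid with nonnegative data penalties.

- If the edge weights have bounded ratio, the factor $1+\varepsilon$ is attainable for every metric. For fixed $\varepsilon$, the time is polynomial in the numbers of both pixels and labels.
- For optical flow with absolute differences and such weights, the same factor is attainable in expectation in almost linear time.
- For optical flow with squared differences and $l\times l$ shifts, the factor $l^{1-\delta}$ is NP-hard, while $O(l)$ is attainable.

Thus the two flow models of [4] have very different complexity. The first result also yields a condition of partial optimality with a guarantee on the labels that it leaves.

The algorithms use Arora's randomly shifted quadtree [13]. In its direct form, this method describes each side of a square by about $\log N/\varepsilon$ labels, where $N$ is the number of pixels, and takes quasi-polynomial time. Our main work is to shorten these descriptions by estimating the error of all scales together. We use adaptive partitions in the manner of Birman and Solomyak [14], the telescoping ratios of ball sizes from [9], and the product of Hellinger affinities from Kakutani's theorem [15]. A different saving over the scales of a quadtree was found for the traveling salesman problem in [16].

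## The basic definitions

***The vision field*** $T$ is a rectangle of $N\ge4$ pixels. ***An edge*** joins two horizontally or vertically adjacent pixels. ***A labeling*** is a function $k:T\to L$, where $L$ is finite. We change the sign of the quality and minimize ***the penalty***

$$E(k)=D(k)+S(k),\qquad D(k)=\sum_t q_t(k_t),\qquad S(k)=\sum_{e=tt'}g_e(k_t,k_{t'}).\tag{1}$$

The data penalties $q_t(a)$ are arbitrary real numbers or $+\infty$. We write $E_R,D_R,S_R$ for the sums of the terms lying inside a set $R$ of pixels.

Let $\rho$ be a metric on $L$, given with the input, and let $\kappa\ge1$. The problem is called ***$\kappa$-metric*** if, for all edges and labels,

$$g_e(a,b)\ge\rho(a,b),\qquad |g_e(a,b)-g_e(a',b')|\le\kappa\big(\rho(a,a')+\rho(b,b')\big).\tag{2}$$

The main example is $g_e=w_e\rho$ with $1\le w_e\le\kappa$. It includes the Potts model and truncated distances. ***The variation*** $V(k)=\sum_{tt'}\rho(k_t,k_{t'})$ never exceeds $S(k)$.

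In ***a shift problem***, $L=\{0,\dots,l-1\}^d$ with $l\ge2$, and $\rho(a,b)=\|a-b\|_1$. Optical flow has $d=2$. Here (2) holds for $g_e(a,b)=\sum_i\varphi(a_i-b_i)$ whenever $\varphi$ is convex, $\varphi(0)=0$, $\varphi(\pm1)\ge1$, and the slopes of $\varphi$ lie in $[-\kappa,\kappa]$.

Time is counted in arithmetic operations and evaluations of $q_t$ and $g_e$. The symbol $\log$ denotes the binary logarithm. The letter $C$ and the $O$-notation hide constants that depend only on parameters declared fixed.

Let $n=2^h$ be the least power of two that is at least twice the longer side of $T$. Then $h=O(\log N)$. ***A word*** is a function $f:\{0,\dots,n-1\}\to L$, and $V(f)$ is the sum of the distances between its consecutive values. A row or column of a labeling is extended to a word by repeating its end values.

***A dictionary*** consists of lists $\mathcal C_j\subseteq L^{2^j}$, $1\le j\le h$. For a dyadic interval $I=[i2^j,(i+1)2^j)$ of positions, put

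$$\operatorname{err}(f,I)=\min_{z\in\mathcal C_j}\frac1{|I|}\sum_{t\in I}\rho\big(f(t),z(t-\min I)\big).$$

The dictionary has ***accuracy*** $\eta$ if every word satisfies

$$\sum_I\operatorname{err}(f,I)\le\eta V(f),\tag{3}$$

where the sum runs over the dyadic intervals of all lengths $2,4,\dots,n$.

## An accurate dictionary reduces the problem to dynamic programming

Place $T$ in an $n\times n$ square, with independent horizontal and vertical offsets uniform in $\{0,\dots,n/2-1\}$. The smallest dyadic square containing $T$ is ***the root***. Its dyadic subsquares that meet $T$ are ***cells***, and each is identified with its part inside $T$. A cell of side $2^j$ has level $j$. For $j\ge1$ it has at most four children.

An edge of $T$ is ***outgoing*** for a cell $R$ if exactly one of its ends lies in $R$. These ends form at most four ***inner sides*** of $R$. We shall use the following consequence of the random offsets:

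> For $j<h$, the line just above a given row separates dyadic squares of level $j$ with probability $2^{-j}$, independently of the horizontal offset. The same holds for the line just below it, and symmetrically for columns. (∗)

***A sketch*** of $R$ assigns a label $z_e$ to each outgoing edge. Put $\operatorname{dist}(z,z')=\sum_e\rho(z_e,z'_e)$. ***The trace*** $\operatorname{tr}_Rk$ is the sketch that assigns to each outgoing edge the label of its end in $R$. A sketch serves only to estimate the penalties of edges. No pixel is required to take its labels, and this is why the data may be arbitrary.

Every cell receives a list of sketches. For a cell of level 0 with pixel $t$, the list consists of the constant sketches $a\in L$, with values $U_R(a)=q_t(a)$. For a cell of level $j\ge1$, it consists of all sketches whose restriction to each inner side is the corresponding part of an element of $\mathcal C_j$. Their values are

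$$U_R(z)=\min_{(z^i)}\Big\{\sum_iU_{R_i}(z^i)+\sum_{e\text{ joins }R_i,R_{i'}}g_e(z^i_e,z^{i'}_e)+\kappa\sum_{e\text{ outgoing}}\rho(z^{i(e)}_e,z_e)\Big\}.\tag{4}$$

Here $z^i$ runs over the list of the child $R_i$, and $R_{i(e)}$ is the child that $e$ leaves. The root has only the empty sketch. Denote its value by $U$.

***Lemma 1.*** *Let the problem be $\kappa$-metric.*

*a) Backtracking in* (4) *gives a labeling of penalty at most $U$. This remains true if each minimum is taken over only some of the tuples.*

*b) If the dictionary has accuracy $\eta$, then every labeling $k$ satisfies*

$$\mathbb E\,U\le E(k)+4\kappa\eta V(k).$$

**Proof.** a) We show by induction that backtracking from $z$ gives a labeling $x$ of $R$ with

$$E_R(x)+\kappa\operatorname{dist}(\operatorname{tr}_Rx,z)\le U_R(z).$$

At level 0 this is an equality. At a higher level, join the labelings of the children. The induction hypothesis provides the amount $\kappa\rho(x_t,z^i_e)$ for every edge $e$ that leaves $R_i$ at the pixel $t$. If $e$ joins two children, its two amounts together with $g_e(z^i_e,z^{i'}_e)$ cover its true penalty, by (2). If $e$ leaves $R$, its amount together with $\kappa\rho(z^i_e,z_e)$ covers $\kappa\rho(x_t,z_e)$.

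b) Let $z_R$ be the listed sketch nearest to $\operatorname{tr}_Rk$, and let $\theta_R$ be the distance between them. At level 0 we have $\theta_R=0$. Substituting these sketches into (4) and using (2), we get

$$U_R(z_R)\le\sum_iU_{R_i}(z_{R_i})+\sum_{e=tt'\text{ joins children}}g_e(k_t,k_{t'})+\kappa\theta_R+\kappa\sum_i\theta_{R_i}.\tag{5}$$

Summation over the cells gives $U\le E(k)+2\kappa\sum_R\theta_R$.

An inner side lying in the interval $I$ of a row or column $f$ contributes at most $|I|\operatorname{err}(f,I)$ to $\theta_R$. Fix the offset along $f$. By (∗), the expected number of inner sides that correspond to $I$ is at most $2/|I|$. Now (3), summed over the rows and columns, gives $\mathbb E\sum_R\theta_R\le2\eta V(k)$. ∎

## The main result

***Theorem 1. (Arbitrary metrics)*** *For every $\kappa$-metric problem on the rectangular field and every $0<\varepsilon\le1$, a deterministic algorithm finds in time $(N|L|)^{O(\kappa/\varepsilon)}$ a labeling $x$ with*

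$$E(x)\le\min_k\big[D(k)+(1+\varepsilon)S(k)\big].\tag{6}$$

*In particular, $E(x)\le(1+\varepsilon)\min E$ if the data penalties are nonnegative.*

***Theorem 2. (Shifts)*** *Fix $d$. For every $\kappa$-metric shift problem on the rectangular field and every $0<\varepsilon\le1$, a randomized algorithm finds a labeling whose expected penalty is at most the right side of* (6). *Its time is*

$$N\,l^d\,(\log 2l)^{O(1)}\cdot N^{O\left(\kappa/(\varepsilon(\log\log N)^{1/5})\right)}.$$

The data table has $Nl^d$ entries. For fixed $\kappa$ and $\varepsilon$, the time is therefore $(Nl^d)^{1+o(1)}$.

***Theorem 3. (Powers greater than one)*** *Fix $p>1$ and $\delta>0$. Consider shift problems on the rectangular field with $d=2$, nonnegative data penalties, and*

$$g_e(a,b)=|a_1-b_1|^p+|a_2-b_2|^p.$$

*It is NP-hard to approximate $\min E$ within the factor $l^{p-1-\delta}$. The factor $2l^{p-1}$ is attainable in polynomial time.*

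The theorems are proved in the following sections. First we apply Theorem 1 to partial optimality. As in [6], the boundary of a window is charged for its worst possible effect.

***Corollary. (Partial optimality)*** *In a $\kappa$-metric problem, let $W$ be a rectangular window and $y$ a labeling of $W$ with finite penalty. Put $\partial(x)=\kappa\operatorname{dist}(\operatorname{tr}_Wx,\operatorname{tr}_Wy)$. In time $(N|L|)^{O(\kappa/\varepsilon)}$ one can delete pairs $(t,a)\in W\times L$ so that no pair used by an optimal labeling of $T$ is deleted, and every pair with*

$$\min_{x:\,x_t=a}\Big[D_W(x)-\partial(x)+\frac{S_W(x)}{1+\varepsilon}\Big]>E_W(y)\tag{7}$$

*is deleted. If $W=T$, the data are nonnegative, and $y$ is given by Theorem 1, then every remaining pair occurs in a labeling of penalty at most $(1+\varepsilon)^2\min E$.*

**Proof.** The function $\partial$ is a sum of terms that each depend on one pixel. Hence the left side of (7) is a $\kappa$-metric problem for the metric $\rho/(1+\varepsilon)$. Let $\lambda$ be the value that Theorem 1 finds for it; windows of fewer than four pixels are solved by enumeration. Delete $(t,a)$ if $\lambda>E_W(y)$. This deletes every pair satisfying (7).

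By (6), $\lambda\le E_W(k)-\partial(k)$ whenever $k_t=a$. By (2), replacing $k$ with $y$ on $W$ changes the penalty by at most $E_W(y)-E_W(k)+\partial(k)$. For a deleted pair this is negative, so $k$ is not optimal.

For $W=T$ we have $\partial=0$. A remaining pair then occurs in a labeling $x$ with $E(x)\le(1+\varepsilon)\lambda\le(1+\varepsilon)E(y)$. ∎

## Dictionary construction for an arbitrary metric

Naming a label takes $\log|L|$ bits. If the label is already known up to distance $2r$, naming it up to distance $r$ costs only the logarithm of a ratio of two ball sizes. These logarithms add up to $O(\log|L|)$ over all scales, so only few scales can be expensive.

***Lemma 2.*** *Put $\beta=h+\log|L|$. For every metric on $L$ and every power of two $B\ge\beta$, a dictionary of accuracy $C\beta/B$ and size $2^{O(B)}$ can be constructed in time $2^{O(B)}$.*

**Proof.** We describe an approximation of $f$ on each interval by $O(B)$ bits. The decoder knows only the metric and the length of the interval. The dictionary consists of all its possible outputs and all constant sequences.

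*Nets.* Let $\nu(a,r)$ be the number of labels within distance $r$ of $a$. For $r=2^i$, $i\in\mathbb Z$, scan the labels in order of decreasing $\nu(\cdot,3r)$. Select a label if it is farther than $6r$ from all those already selected. The balls of radius $3r$ around the selected labels are disjoint. Moreover, every label $a$ has a selected label $p$ with

$$\rho(a,p)\le6r,\qquad \nu(p,3r)\ge\nu(a,3r).\tag{8}$$

*Arcs and their costs.* Fix a word $f$ with $V=V(f)>0$, and put

$$u(t)=\sum_{i<t}\rho\big(f(i),f(i+1)\big).$$

Then $\rho(f(t),f(t'))\le|u(t)-u(t')|$. ***An arc*** is a half-open dyadic interval $K$ of the real line that has length $|K|\le2V$ and contains some $u(t)$. Let $\tau(K)=\{t:u(t)\in K\}$ and $n_K=|\tau(K)|$. Let $f_K$ be the value of $f$ at the first point of $\tau(K)$. Choose $p_K$ by (8), with $a=f_K$ and $r=|K|$. Then

$$\rho(f(t),p_K)\le7|K|\qquad\text{for }t\in\tau(K).\tag{9}$$

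Let the arc $K'$ be a half of $K$, and put $r=|K'|$. By (8) and (9), $\rho(p_{K'},p_K)\le20r$. The labels selected at scale $r$ that are this close to $p_K$ have disjoint $3r$-balls inside the $23r$-ball around $p_K$. By Kraft's inequality, once $p_K$ and $r$ are known, $p_{K'}$ has a prefix code of length

$$\Big\lceil\log\frac{\nu(p_K,23r)}{\nu(p_{K'},3r)}\Big\rceil.$$

Two more bits tell which halves of $K'$ will be described next. Since $\rho(p_K,f_{K'})\le14r$, the total is at most

$$c_{K'}=3+\log\frac{\nu(f_{K'},37r)}{\nu(f_{K'},3r)}.$$

Let $b_K$, the cost of splitting $K$, be the sum of $c_{K'}$ over those halves of $K$ that are arcs.

If $\rho(a,f_{K'})\le2r$, then $c_{K'}\le3+\log\big(\nu(a,64r)/\nu(a,r)\big)$. For a fixed label $a$, these logarithms telescope:

$$\sum_{r=2^i}\log\frac{\nu(a,64r)}{\nu(a,r)}\le6\log|L|.\tag{10}$$

For $y\in[0,3V)$, let $a(y)=f(t)$, where $u(t)$ is nearest to $y$. Every arc $K'\ni y$ satisfies $\rho(a(y),f_{K'})\le2|K'|$. The arcs of length $r$ have total length at most $\min(nr,3V)$, so all arcs together have length $O(hV)$. Integrating (10) over $y$, we obtain

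$$\sum_K|K|\,b_K\le C\beta V.\tag{11}$$

*The description on one interval.* Let $I$ be a dyadic interval of positions, and put $V_I=u(\max I)-u(\min I)$. If $V_I=0$, then $f$ is constant on $I$. Otherwise choose a power of two $r$ with $V_I\le r<2V_I$.

We build a forest of arcs that meet $u(I)$. Its roots are the arcs of length $r$, of which there are at most two. An arc is ***extreme*** if it contains $u(\min I)$ or $u(\max I)$, and ***interior*** otherwise. Since $u$ is nondecreasing, an interior arc satisfies $\tau(K)\subseteq I$. The rules are as follows.

- An arc of length at most $r/B$ is not split.
- A longer extreme arc is always split.
- A longer interior arc $K$ is split if and only if

$$\sum_{A\supseteq K}\frac{b_A}{n_A}\le\frac B{|I|},\tag{12}$$

where $A$ runs over the interior arcs of the forest, including $K$ itself.

The extreme arcs form two chains. By (10), splitting them costs $O(\log B+\log|L|)$ bits. For the split interior arcs, (12) gives

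$$\sum_Kb_K=\sum_{t\in I}\ \sum_{K:\,t\in\tau(K)}\frac{b_K}{n_K}\le B.$$

The labels $p_K$ of the roots are named explicitly. The number $V_I$ lies between some distance of the metric and $n$ times that distance, so $r$ has $O(h|L|^2)$ possible values. Thus $O(B)$ bits describe the shape of the forest and all its labels $p_K$. In particular, the forest has $O(B)$ leaves.

Let $p(t)$ be the label of the leaf containing $u(t)$. Divide $I$ into $\min(B,|I|)$ equal steps. In each step choose the point $t$ that minimizes $\rho(f(t),p(t))$, and use $p(t)$ on the whole step. By the triangle inequality, this increases the mean error by at most $V_I/B$. The map from steps to leaves is monotone, so it takes $O(B)$ further bits. The description is complete.

*The total error.* By (9), the leaves of length at most $r/B$ contribute at most $14V_I/B$ to the mean error on $I$. Since $\sum_IV_I\le hV$, these leaves and the steps contribute $O(hV/B)$ in all.

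For any arc $K$ define

$$\tilde b_K=\sum_{A\supseteq K}b_A\frac{n_K}{n_A},$$

where $A$ now runs over all arcs. This number does not depend on $I$. Every remaining leaf $K$ is interior and violates (12), so

$$\frac{n_K}{|I|}<\frac{\tilde b_K}B.$$

Its contribution to the mean error is at most $7|K|n_K/|I|$. For fixed $K$, the intervals $I\supseteq\tau(K)$ form a chain with doubling lengths. Hence the contributions of $K$ to all intervals add up to at most $14|K|\tilde b_K/B$. Finally,

$$\sum_K|K|\tilde b_K=\sum_A\frac{b_A}{n_A}\sum_{K\subseteq A}|K|\,n_K=2\sum_A|A|\,b_A\le C\beta V$$

by (11). This proves (3) with $\eta=C\beta/B$. ∎

**Proof of Theorem 1.** Apply Lemma 2 with $B=O(\kappa\beta/\varepsilon)$, chosen so that the accuracy is at most $\varepsilon/(4\kappa)$. The dictionary has size $(N|L|)^{O(\kappa/\varepsilon)}$, and (4) is evaluated in time of the same form.

Try all $O(N^2)$ pairs of offsets and keep the best labeling. By Lemma 1, for every $k$ some pair gives a penalty of at most $E(k)+\varepsilon V(k)$. This is at most $D(k)+(1+\varepsilon)S(k)$. ∎

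## Construction of a smaller dictionary for shifts

For almost linear time, a description must take $o(h)$ bits. The saving comes from the following alternative. Where the increments of a word are spread evenly, the word is nearly linear. Where they are uneven at many successive scales, they concentrate on a short set, and errors on that set matter little.

***Lemma 3.*** *Let $m=2^\mu$ with an integer $\mu\ge2$. There are explicit lists of integer sequences, one for each length $2^j\le n$, each of size $(\log nl)^{O(1)}2^{O(m)}$, with the following property. For $f:\{0,\dots,n-1\}\to\{0,\dots,l-1\}$, let $\operatorname{err}'(f,I)$ be the least mean absolute error with which a listed sequence approximates $f-f(\min I)$ on $I$. Then*

$$\sum_I\operatorname{err}'(f,I)\le\frac{Ch}{m\,\mu^{1/5}}\,V(f).\tag{13}$$

**Proof.** Write $f$ as a difference of two nondecreasing integer sequences whose variations add up to $V(f)$. Approximating them separately squares the size of the list. It is therefore enough to treat a nondecreasing $f$ of variation $V\le nl$. Real approximations also suffice, because rounding them to integers at most doubles the error.

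Set $f(n)=f(n-1)$. For a dyadic interval $J=[\alpha,\alpha')$ put $V_J=f(\alpha')-f(\alpha)$. If $J$ has halves $J'$ and $J''$, put

$$c_J=\frac{V_{J'}-V_{J''}}2,\qquad \gamma_J=\frac{2|c_J|}{V_J}\in[0,1],$$

with $\gamma_J=0$ when $V_J=0$. Let $\Lambda_J$ be the tent function of height 1 on $J$. Its values add up to $|J|/2$. Successive linear interpolation gives, for $t\in I$,

$$f(t)-f(\min I)=V_I\frac{t-\min I}{|I|}+\sum_{J\subseteq I,\ |J|\ge2}c_J\Lambda_J(t).$$

*The list.* If $V_I=0$, use the zero sequence. Otherwise let $\hat V$ be the power of two with $V_I\le\hat V<2V_I$. It has $O(\log nl)$ possible values. Round $V_I$ down to a multiple of $\hat V/m^2$. If $J$ has depth $s$ in $I$, that is, $|J|=2^{-s}|I|$, round $c_J$ toward zero to a multiple of $2^s\hat V/m^2$.

The integer multipliers of depth $s$ form a vector of dimension $2^s$ and $\ell_1$-norm at most $m^22^{-s}$. They vanish for $s>2\mu$. The number of integer vectors of dimension $A$ and norm at most $B$ is at most $2^{\min(A,B)}\binom{A+B}A$. Depth $s$ therefore takes

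$$O\big(m\,2^{-|s-\mu|}(1+|s-\mu|)\big)$$

bits. All depths together take $O(m)$ bits, which proves the bound on the size.

*The error.* The mean rounding error on $I$ is at most

$$\frac{2V_I}{m^2}+\sum_s\ \sum_{J\text{ of depth }s}\min\Big(2^{-s}\gamma_JV_J,\ \frac{V_I}{m^2}\Big).$$

Since $\sum_IV_I\le hV$, the first terms add up to at most $2hV/m^2$. Let $X_s$ be the sum of the minima over all pairs $(I,J)$ of depth $s$. Using either argument of the minimum gives

$$X_s\le\frac{hV}m\,2^{-|s-\mu|}.\tag{14}$$

We improve this for $s$ near $\mu$. Suppose that $2\le s<h$; for $s\ge h$ there are no pairs. A minimum does not exceed the geometric mean, so

$$X_s\le\frac1m\sum_{(I,J)}\sqrt{\gamma_JV_J}\,\sqrt{2^{-s}V_I}.\tag{15}$$

Let $\Gamma_J$ be the sum of $\gamma_K^2$ over the $s$ intervals $K$ with $J\subsetneq K\subseteq I$. Call $J$ ***heavy*** if $\Gamma_J\ge2\ln s$, and ***light*** otherwise.

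For an interval $K$ with halves $K'$ and $K''$,

$$\sqrt{V_{K'}/2}+\sqrt{V_{K''}/2}=\sqrt{V_K}\,\frac{\sqrt{1+\gamma_K}+\sqrt{1-\gamma_K}}2\le\sqrt{V_K}\,e^{-\gamma_K^2/8}.$$

Applying this through $s$ generations below $I$ gives

$$\sum_J\sqrt{2^{-s}V_J}\;e^{\Gamma_J/8}\le\sqrt{V_I}.$$

The heavy intervals thus contribute at most $s^{-1/4}hV$ to the sum in (15).

Now take the chain of dyadic intervals that contain one position, and divide it into groups of at most $s$ consecutive members. In each group, the sum of $\gamma_J^2$ over the light members is at most $1+2\ln s$. Indeed, all the other light members are among the $s$ nearest ancestors of the smallest one. Weighting each position by the increment of $f$ there, we get

$$\sum_{J\text{ light}}\gamma_J^2V_J\le\zeta\,hV,\qquad \zeta=\frac{2(1+2\ln s)}s.$$

By the Cauchy–Schwarz inequality, $\sum_{J\text{ light}}\gamma_JV_J\le\zeta^{1/2}hV$. We also have $\sum_{(I,J)}2^{-s}V_I\le hV$. A second application of the same inequality bounds the light part of the sum in (15) by $\zeta^{1/4}hV$. Consequently,

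$$X_s\le\frac{ChV}m\Big(\frac{\log s}s\Big)^{1/4}.\tag{16}$$

For large $\mu$, use (16) when $|s-\mu|\le\log\mu$, and (14) otherwise. This gives

$$\sum_sX_s\le\frac{ChV}m\Big(\frac{(\log\mu)^{5/4}}{\mu^{1/4}}+\frac1\mu\Big)\le\frac{ChV}{m\,\mu^{1/5}}.$$

For bounded $\mu$, (14) alone suffices. ∎

## An almost linear algorithm for shifts (optical flow)

Lemma 3 describes a side only up to a translation. Independent enumeration of the translations in (4) would cost a high power of $l^d$. We avoid this by keeping one exact translation for each cell and comparing translations only coarsely.

**Proof of Theorem 2.** Put $\eta=\varepsilon/(8\kappa)$. Choose a power of two $m\ge\sqrt h$ such that the coefficient in (13) is at most $\eta$ and

$$m=O\Big(\frac{\kappa h}{\varepsilon(\log h)^{1/5}}\Big).$$

Let $b=\lceil C\kappa h/\varepsilon\rceil$ with $C$ sufficiently large. ***A mesh*** is a power of two $r$ with $1\le r\le2l$.

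*States.* A ***shape*** $\sigma$ of a cell assigns an integer vector to each outgoing edge. It is specified by a mesh $r$ and, for each inner side, by $d$ sequences from Lemma 3 and a vector from $r\{-b,\dots,b\}^d$ that is added to them. A ***state*** is a pair $(a,\sigma)$ with an ***anchor*** $a\in L$. Its sketch is $a+\sigma$, with every coordinate clipped to $[0,l-1]$. At level 0 only the zero shape is used. The number of shapes of a cell is at most

$$Z=(b\log nl)^{O(1)}2^{O(m)}.$$

*Transitions.* For every mesh $r$, group the states of each child by the pair $(\lfloor a/r\rfloor,\sigma)$. In each group keep a representative of least value. For a state $(a,\sigma)$ of the parent, take the minimum in (4) over all meshes $r$ and all tuples of representatives whose anchors satisfy

$$\big\|\lfloor a_i/r\rfloor-\lfloor a/r\rfloor\big\|_\infty\le b.\tag{17}$$

Let $U$ be the least value of a state of the root. Lemma 1a applies to this restricted recurrence.

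Let $P_R$ be the total length of the inner sides of the children of $R$. The work at $R$ is at most $l^dP_R(Zb\log2l)^{O(1)}$, and $\sum_RP_R=O(Nh)$. Since $(hb)^{O(1)}\le2^{O(m)}$, the total time is as stated.

*The loss in one cell.* Fix a labeling $k$. For a cell $R$ of positive level, let $\Delta_R$ be the $\ell_\infty$-diameter of the labels of $k$ on the inner sides of its children. Let $r_R$ be the least mesh with $br_R\ge\Delta_R$. Then $r_R-1\le2\Delta_R/b$.

Choose a reference state for each cell. Its anchor is a label of $k$ on one of its inner sides; for the root, use an inner side of a child. On each inner side, take the best sequences from Lemma 3. Add to them the difference between the first label of the side and the anchor, rounded down to a multiple of $r_R$. Clipping does not increase the error. Hence the distance $\theta_R$ of this sketch from the trace is at most the error coming from Lemma 3 plus $d(r_R-1)P_R$.

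The reference anchors of $R$ and its children differ by at most $\Delta_R$ in each coordinate. They therefore satisfy (17) with $r=r_R$. Replace the reference state of each child by the representative of its group. Its value does not increase, and each label of its sketch moves by at most $d(r_R-1)$. Thus (5) holds with the extra term $\kappa d(r_R-1)P_R$. Summing as in Lemma 1b, we obtain

$$\mathbb E\,U\le E(k)+4\kappa\eta V(k)+\frac{6\kappa d}b\,\mathbb E\sum_RP_R\Delta_R.\tag{18}$$

*The total loss.* Let $R$ have level $j$. The inner sides of its children lie in at most four rows and four columns of $R$. Let $W_R$ be the variation of $k$ along these rows and columns within $R$, and let $V_R$ be its variation on all of $R$.

If both rows and columns occur, their union is connected. Then $\Delta_R\le W_R$ and $P_R\le8\cdot2^j$.

Suppose that only columns occur, and let $H$ be the height of $R$. Then $P_R\le4H$. Some row of $R$ has variation at most $V_R/H$ and connects the columns, so $\Delta_R\le W_R+V_R/H$. The case of rows alone is symmetric. In every case,

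$$P_R\Delta_R\le8\cdot2^jW_R+4V_R.$$

By (∗), an edge is counted in the sums $W_R$ of level $j$ with probability at most $4\cdot2^{-j}$. Therefore $\mathbb E\sum_RP_R\Delta_R\le36hV(k)$. With our choice of $\eta$ and $b$, (18) gives $\mathbb E\,U\le E(k)+\varepsilon S(k)$. ∎

## Hardness for quadratic smoothness and limits of the schemes

When $p>1$, a jump of height $s$ along a line of length $s$ costs about $s^{p+1}$. A gradual change of the same height over an $s\times s$ square costs only about $s^2$. This difference lets the smoothness term enforce constraints.

**Proof of Theorem 3.** We have $\rho\le g_e\le l^{p-1}\rho$. Apply Theorem 1 with $\varepsilon=1$ to the problem in which $g_e$ is replaced by $\rho$. The resulting labeling has true penalty at most $2l^{p-1}\min E$.

For hardness, consider a $K\times K$ array of variables with values in $\{1,\dots,A\}$. Each pair of neighboring variables has a nonempty set of allowed pairs of values. For a suitable constant $A$, satisfiability is NP-complete: take the windows of a Cook–Levin tableau as the values.

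Choose an integer $s$, and put $P=3s+1$ and $l=A^2s+1$. The field consists of $(2K-1)\times(2K-1)$ patches of $P\times P$ pixels. Patches with two odd coordinates represent the variables. A patch between two of them represents their constraint. The remaining patches are free.

In each pixel, the permitted labels have data penalty 0, and all others have penalty $s^{\lceil p\rceil+1}$. A free patch permits every label. A variable patch permits the labels $(sa,0)$, $1\le a\le A$.

In a constraint patch, number the allowed pairs $(a,b)$ by distinct integers $c\in\{1,\dots,A^2\}$. Let $\tau\in\{0,\dots,3s\}$ be the coordinate running from the first variable to the second. Each allowed pair permits the label

$$\begin{cases}(sa,\ c\tau),&0\le\tau\le s,\\ (sa+(b-a)(\tau-s),\ cs),&s\le\tau\le2s,\\ (sb,\ c(3s-\tau)),&2s\le\tau\le3s.\end{cases}\tag{19}$$

Suppose that the constraints are satisfiable. A solution defines labels on all patches that are not free. Each coordinate of these labels is $A^2$-Lipschitz for the grid distance. Indeed, two such pixels at distance less than $P$ are joined by a shortest path avoiding the free patches, and for more distant pixels the bound follows from the range of the labels.

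Extend each coordinate $v$ to the whole field by the formula $\min_{t'}\big(v(t')+A^2\|t-t'\|_1\big)$, and clip it to $[0,l-1]$. The extension is still $A^2$-Lipschitz. Hence $\min E\le CK^2s^2$.

Suppose that the constraints are not satisfiable, and take a labeling that uses only permitted labels. For $0\le o<P$, consider the net formed by the rows and columns that cross the variable patches at offset $o$. The $P$ nets have no common edges.

Assume that both coordinates change by less than $s$ along every edge of one net. Then the net has a constant label within each variable patch. Along a line through a constraint patch, the first coordinate is constant in the first part of (19). The second coordinate is constant in the middle part, and the first is constant in the last part. The values at the two ends therefore form an allowed pair. This gives a solution, which is a contradiction.

Every net thus contains an edge of penalty at least $s^p$, and the total penalty is at least $s^{p+1}$. The same bound holds for a labeling that uses a label that is not permitted.

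The ratio between the two cases is at least $s^{p-1}/(CK^2)$. It exceeds $l^{p-1-\delta}$ when $s$ is a sufficiently large fixed power of $K$. The reduction has polynomial size. ∎

Two short reductions show what cannot be improved in Theorems 1 and 2.

*The exact problem is NP-hard already for $g_e=\rho$ and $3\times3$ shifts.* Maximum independent set is NP-hard in planar graphs of degree at most three [17]. Draw a subdivision of such a graph as an induced subgraph of a grid of polynomial size, with at least three inner pixels on each path. Force all other pixels to the label $(1,1)$.

Permit a pixel $t$ of the drawing only the labels $(1,1)+x_tv_t$, $x_t=\pm1$. Take $v_t=(1,0)$, except for three consecutive inner pixels of each path, which receive $(1,1)$, $(0,1)$ and $(-1,1)$. An edge of the drawing has penalty $\mathrm{const}-\langle v_t,v_{t'}\rangle x_tx_{t'}$, and every other edge has constant penalty. Minimization along the path between vertices $u$ and $w$ leaves $\mathrm{const}+x_ux_w$. Give each vertex $u$ the data penalty $(\deg u-1)x_u$. With $x=2y-1$, the total penalty is

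$$\mathrm{const}+4\sum_{uw}y_uy_w-2\sum_uy_u,$$

and its minimum determines the independence number.

*For arbitrary metrics, time $F(\varepsilon)(N|L|)^{O(1)}$ with computable $F$ is impossible unless FPT = W[1].* The Grid Tiling problem asks to choose one tile from a given list in each position of a $K\times K$ array so that neighboring tiles are compatible. It is W[1]-hard with parameter $K$ [18].

Take the pairs (position, tile) as labels, and let the data permit each label only at its own position. Put distance 1 between compatible labels of neighboring positions, and 2 between all other distinct labels. This is a metric. The optimum equals $2K(K-1)$ if a tiling exists, and is larger by at least 1 otherwise. Accuracy $\varepsilon=1/(2K^2)$ distinguishes the two cases.

## Conclusion

On the rectangular four-neighbor grid with comparable edge weights and nonnegative data, labeling with any metric can be solved to any fixed relative accuracy in polynomial time. For optical flow with absolute differences, almost linear randomized time is enough. With squared differences, the best polynomial-time ratio grows almost linearly with the range of shifts, unless P = NP.

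The constants in the schemes are large, and the extra exponent in Theorem 2 tends to zero very slowly. We make no claim of practical speed. Theorem 2 does not cover truncated penalties with a fixed $\kappa$ as the range of shifts grows, and for them we have only Theorem 1. The proofs also do not cover edge weights of unbounded ratio or three-dimensional fields. For the latter, the natural next question is whether Lemma 2 has an analogue for the faces of a cube.

1. *Schlesinger M.I., Flach B.* Some solvable subclasses of structural recognition problems // Czech Pattern Recognition Workshop. – 2000.
2. *Ishikawa H.* Exact optimization for Markov random fields with convex priors // IEEE Trans. on PAMI. – 2003. – **25**(10).
3. *Keysers D., Unger W.* Elastic image matching is NP-complete // Pattern Recognition Letters. – 2003. – **24**.
4. *Kovtun I.* Sufficient condition for partial optimality for (max, +)-labeling problems and its usage // Control Systems and Computers. – 2011. – N 2.
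5. *Shekhovtsov A.* Maximum persistency in energy minimization // CVPR. – 2014. – arXiv:1404.3653.
6. *Swoboda P., Shekhovtsov A., Kappes J.H., Schnörr C., Savchynskyy B.* Partial optimality by pruning for MAP-inference with general graphical models. – arXiv:1410.6641.
7. *Boykov Y., Veksler O., Zabih R.* Fast approximate energy minimization via graph cuts // IEEE Trans. on PAMI. – 2001. – **23**(11).
8. *Kleinberg J., Tardos É.* Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields // J. ACM. – 2002. – **49**(5).
9. *Fakcharoenphol J., Rao S., Talwar K.* A tight bound on approximating arbitrary metrics by tree metrics // J. Comput. System Sci. – 2004. – **69**(3).
10. *Chuzhoy J., Naor J.* The hardness of metric labeling // SIAM J. Comput. – 2007. – **36**(5).
11. *Li M., Shekhovtsov A., Huber D.* Complexity of discrete energy minimization problems // ECCV. – 2016. – arXiv:1607.08905.
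12. *Fox-Epstein E., Levin R., Meierfrankenfeld D.* PTAS for MAP assignment on pairwise Markov random fields in planar graphs. – Preprint, 2015.
13. *Arora S.* Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems // J. ACM. – 1998. – **45**(5).
14. *Birman M.Sh., Solomyak M.Z.* Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$ // Mat. Sbornik. – 1967. – **73**(3).
15. *Kakutani S.* On equivalence of infinite product measures // Ann. of Math. – 1948. – **49**(1).
16. *Kisfaludi-Bak S., Nederlof J., Węgrzycki K.* A Gap-ETH-tight approximation scheme for Euclidean TSP // FOCS. – 2021.
17. *Garey M.R., Johnson D.S.* The rectilinear Steiner tree problem is NP-complete // SIAM J. Appl. Math. – 1977. – **32**(4).
18. *Cygan M. et al.* Parameterized Algorithms. – Springer, 2015. – Chapter 14.
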